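# Delta-convexity Bounds with Exponent Linear in the Matrix Size for Lipschitz Stable Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Qi proved that a semidefinite linear complementarity problem (SDLCP) with the Cartesian P-property has a unique solution, which is locally Lipschitzian in the data $(L,Q)$. We strengthen this conclusion to a quantitative second-order estimate. We assume only that the solution exists, is unique, and is Lipschitzian in $Q$ with some constant $\ell$. With $\kappa=\ell\,|||L|||$, the solution map for $n\times n$ matrices is then delta-convex in $Q$, with a control function of Lipschitz constant at most $(2\kappa)^{cn}\ell$ for an absolute constant $c$. A local version holds jointly in $(L,Q)$. The exponent is linear in $n$, although there may be $n(n+1)/2$ unknowns. For every fixed $\kappa>1$, strongly monotone examples show that the worst-case factor is $2^{\Theta(n)}$. The estimate in $Q$ extends to symmetric cones with the trace inner product, where $n$ is the rank and the dimension plays no role.

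**Keywords:** SDLCP – Cartesian P-property – Delta-convex mapping – Control function – Parametric solution path – Symmetric cone

## 1. Introduction

A central question about the *semidefinite linear complementarity problem* is how much of the stability theory of linear complementarity problems (LCPs) survives when the orthant is replaced by a curved cone [1, 5, 12, 17]. Lipschitz continuity of the solution has been studied extensively. This paper asks how far the solution map can bend.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a prescribed pattern of $m$ diagonal blocks, equipped with the trace inner product and the Frobenius norm. We call $n$ the *order* of $\mathcal S$. For a linear transformation $L:\mathcal S\to\mathcal S$ and $Q\in\mathcal S$, the problem SDLCP$(L,Q)$ asks for $X\in\mathcal S$ with

$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad \langle X,Y\rangle=0. \tag{1}$$

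Following Gowda and Song [12], $L$ has the *GUS-property* if (1) has exactly one solution $\varphi(L,Q)$ for every $Q$. We call $L$ *Lipschitz stable* if, in addition, $\varphi(L,\cdot)$ is Lipschitzian. The least Lipschitz constant is denoted by $\ell(L)$.

When all blocks have size one, (1) is an LCP. If its matrix is a P-matrix, then (see [7]):

(a) the solution is unique and is locally Lipschitzian in the data;

(b) the solution is a linear function of $Q$ on each of $2^n$ convex cones that cover the space.

By (b), the derivative of the solution along a line $Q_0+tQ_1$ has total variation at most $2^{n+1}\ell(L)\|Q_1\|$.

Chen and Qi [5] extended (a) to transformations with the *Cartesian P-property*, which means that

$$\alpha(L):=\min_{\|X\|=1}\ \max_{1\le i\le m}\langle X_i,L(X)_i\rangle>0,$$

where $X_i$ is the $i$th block of $X$. They proved that such an $L$ is Lipschitz stable, that $\ell(L)\le1/\alpha(L)$, and that $\varphi$ is locally Lipschitzian in $(L,Q)$ [5, Corollary 3, Propositions 4 and 6].

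Miao and Chen [16] carried the Lipschitz estimate over to symmetric cones, and Chua, Lin and Yi [6] obtained the GUS-property from uniform nonsingularity. Balaji et al. [1] derived uniqueness from Lipschitz continuity for monotone transformations. Pang, Sun and Sun [17] characterized strong stability through semismooth homeomorphisms. Recently, Ma and Sun [15] proved that the Aubin property and strong regularity coincide over all $C^2$-cone reducible sets.

None of these results supplies a counterpart of the variation bound that follows from (b). For larger blocks the solution map is not piecewise linear. Counting zeros by Bézout's theorem leads to exponents of order $n^2$, and the algebraic degree of semidefinite programming does reach $2^{\Omega(n^2)}$ [10].

In this paper we show that an exponent of order $n$ suffices. Let $L$ be Lipschitz stable, and put $\kappa=\ell(L)|||L|||$. We construct a norm $\nu\le(2\kappa)^{cn}\ell(L)\|\cdot\|$, with $c$ absolute, such that

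$$\|\varphi(L,Q)+\varphi(L,\hat Q)-\varphi(L,Q+\hat Q)\|\le\nu(Q)+\nu(\hat Q)-\nu(Q+\hat Q) \tag{2}$$

for all $Q,\hat Q\in\mathcal S$. We also prove a local version in which $L$ varies (Theorem 1). The hypothesis is necessary for (2), and it covers every transformation with the Cartesian P-property. For each fixed bound on $\kappa$ larger than one, the exponential factor is unavoidable, even among strongly monotone transformations (Theorem 2). Over a symmetric cone with the trace inner product, (2) holds with the same bound, $n$ being the rank (Proposition 2).

Inequality (2) says that the solution map is delta-convex in the sense of Veselý and Zajíček [20]. Delta-convexity without an estimate can be approached by general tools, notably Hartman's composition theorem [13] and the inverse mapping theorem [20, Theorem 5.2]. The latter is a finite-dimensional result and fails in general Banach spaces [8]. Our contribution is the size of the control function. We obtain it by an induction on $n$ in which no constant depends on a dimension and the transversality constant passes from one step to the next without loss.

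Section 2 states the main theorem and develops a calculus of control functions. Section 3 carries out the induction, and Section 4 deduces the main theorem. Section 5 treats solution paths and proves the lower bound. Section 6 concludes.

*Notation:* Products of Euclidean spaces carry the Euclidean product norm, and $B(x,r)$ is a closed ball. The operator norm of $L$ is $|||L|||$. For other linear maps, $\|\cdot\|$ is the operator norm. We write $[Z]_+$ for the projection of $Z$ onto the semidefinite cone and $\nabla F$ for the Jacobian of $F$. The letter $C$ denotes absolute constants whose value may change.

A *holomorphic* map is defined on an open subset of a complexified Euclidean space, with its Hermitian norm, and is required to be real at real points. If $F$ is holomorphic and bounded by $b$ on the open ball of radius $r$ about $z$, restriction to complex lines gives the *Cauchy estimates*

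$$\|\nabla F(z)\|\le b/r,\qquad \|\nabla^2F(z)(v,v)\|\le2b\|v\|^2/r^2.$$

They do not involve the dimension.

## 2. Control functions

The notion of a control function is taken from [20].

**Definition 1.** *Let $F$ map a convex subset $D$ of a Euclidean space into a Euclidean space. A function $h:D\to\mathbb R$* controls *$F$ if $h+\langle a,F\rangle$ is convex whenever $\|a\|\le1$. We write $[F]_D$ for the least $M\in[0,\infty]$ such that $F$ is $M$-Lipschitzian and has an $M$-Lipschitzian control function.*

A finite infimum is attained, by the Arzelà–Ascoli theorem. The control condition is equivalent to

$$\|\lambda F(x)+(1-\lambda)F(y)-F(z)\|\le\lambda h(x)+(1-\lambda)h(y)-h(z) \tag{3}$$

for $x,y\in D$, $\lambda\in[0,1]$ and $z=\lambda x+(1-\lambda)y$. A map with a continuous control function is called *delta-convex*.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\mathcal S$ have order $n\ge1$, let $L_0$ be Lipschitz stable, and let $\ell\ge\ell(L_0)$. Put*

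$$\kappa=\ell\,|||L_0|||,\qquad M=(2\kappa)^{cn}.$$

*(i) The map $\varphi(L_0,\cdot)$ is controlled on $\mathcal S$ by a norm $\nu\le M\ell\|\cdot\|$. In particular, (2) holds for $L=L_0$.*

*(ii) Every member of $\mathcal L=\{L:|||L-L_0|||\le1/(2\ell)\}$ is Lipschitz stable. For each $\theta>0$, the map $\varphi$ is controlled on $\mathcal L\times B(0,\theta)$ by a function $h$ with*

$$|h(L,Q)-h(\hat L,\hat Q)|\le M\ell\big(\ell\theta\,|||L-\hat L|||+\|Q-\hat Q\|\big). \tag{4}$$

The hypothesis cannot be weakened. Suppose that $L$ has the GUS-property and that (2) holds for some norm $\nu$. The map $\varphi(L,\cdot)$ is positively homogeneous, so $\nu+\langle a,\varphi(L,\cdot)\rangle$ is sublinear for $\|a\|\le1$. Finite sublinear functions are Lipschitzian, and hence $L$ is Lipschitz stable.

The proof of Theorem 1 is completed in Section 4. We prepare for it with two lemmas. The composition rule in the first is due to Hartman [13] and to Veselý and Zajíček [20]. We include the proof because the constants matter.

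**Lemma 1.** *Let $D$ and $D_1$ be convex.*

*(i) If $D\subset B(0,\rho)$ and $F$ is $C^2$ near $D$, with $\|\nabla F\|\le M$ and $\|\nabla^2F(v,v)\|\le M\|v\|^2$ on $D$, then $[F]_D\le(1+\rho)M$.*

*(ii) We have $[(F,G)]_D\le[F]_D+[G]_D$. For $\sigma>0$, the quantity $[F]$ is unchanged when $F$ is replaced by $x\mapsto F(x_0+\sigma x)/\sigma$ on the corresponding domain.*

*(iii) If $F(D)\subset D_1$, then $[G\circ F]_D\le3[G]_{D_1}[F]_D$.*

*(iv) Suppose that $D\subset B(0,\rho)$, $[F]_D\le M$ and $\|F\|\le M$ on $D$. Define $F^\#(sx,s)=sF(x)$ on the convex cone $\{(sx,s):x\in D,\ s\ge0\}$. Then $[F^\#]\le(2+3\rho)M$.*

*Proof.* In (i), take the control function $M\|x\|^2/2$. In (ii), add or rescale the control functions.

(iii) Let $f$ and $g$ be optimal control functions of $F$ and $G$. For $\|a\|\le1$, the function $\psi=g+\langle a,G\rangle$ is convex and $2[G]$-Lipschitzian. It extends to such a function on the whole space, so it is a supremum of affine functions with gradients of norm at most $2[G]$. Thus $\psi\circ F+2[G]f$ is a supremum of convex functions. It follows that $g\circ F+2[G]f$ controls $G\circ F$.

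(iv) Choose an $M$-Lipschitzian control function $h$ that vanishes somewhere, so that $|h|\le2\rho M$. The operation $\#$ preserves convexity, and hence $h^\#$ controls $F^\#$. If $G$ is $M$-Lipschitzian and bounded by $b$ on $D$, then

$$\|sG(x)-\hat sG(\hat x)\|\le M\|sx-\hat s\hat x\|+(M\rho+b)|s-\hat s|.$$

Apply this to $F$ and to $h$. □

Adding local control functions would introduce the multiplicity of a covering, which grows with the dimension. We take maxima instead, a patching device familiar from the work of Richberg [18].

**Lemma 2.** *Let $D\subset B(0,\rho)$ be convex, and let $A,r_*>0$. Suppose that each $y\in D$ has a radius $r_y\in[r_*,1]$ with $[F]_{D\cap B(y,r_y)}\le Ar_y$. Then $[F]_D\le(1+4\rho)A$.*

*Proof.* Choose an $Ar_y$-Lipschitzian control function $h_y$ on $D\cap B(y,r_y)$ with $h_y(y)=0$. Put

$$g_y(x)=h_y(x)+2A\big(\|x\|^2-\|x-y\|^2\big),\qquad h(x)=\sup\{g_y(x):y\in D,\ \|x-y\|\le r_y\}.$$

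The supremum is finite. Since $g_y-h_y$ is affine, $g_y$ controls $F$ on its domain, and it is $(1+4\rho)A$-Lipschitzian.

If $r_y/2<\|x-y\|\le r_y$, then $g_y(x)<2A\|x\|^2=g_x(x)$. Such $y$ may therefore be omitted from the supremum. Fix $x_0\in D$, and let $D_0=\{y\in D:\|x_0-y\|\le3r_y/4\}$. For $x\in D\cap B(x_0,r_*/4)$ and $y\in D$,

$$\|x-y\|\le r_y/2\ \Longrightarrow\ y\in D_0\ \Longrightarrow\ \|x-y\|\le r_y.$$

Hence $h=\sup_{y\in D_0}g_y$ near $x_0$. So, locally, $h$ controls $F$ and is $(1+4\rho)A$-Lipschitzian, while $F$ is $A$-Lipschitzian. On a convex set these local properties are global. □

## 3. Reduction of complementarity systems

In this section we lower the order of a problem by eliminating the nonzero eigenvalues of its solution, in the spirit of the cone reduction of Bonnans and Shapiro [4]. Elimination makes the equations nonlinear, so the induction runs over a class of holomorphic systems.

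Let

$$\Gamma=\{(X,Y)\in\mathcal S^2:X\succeq0,\ Y\succeq0,\ \langle X,Y\rangle=0\}.$$

By Moreau's decomposition, $\gamma(Z)=([Z]_+,[-Z]_+)$ is a bi-Lipschitz map of $\mathcal S$ onto $\Gamma$, and $\|\gamma(Z)\|=\|Z\|$. For $\xi=(X,Y)\in\Gamma$, put

$$\mathcal S_\xi=\{H\in\mathcal S:XH=YH=0\}.$$

In a block-diagonal eigenbasis of $X-Y$, this is again a space of block-diagonal symmetric matrices. Its order is the nullity of $X-Y$, and order zero is allowed. Let $\Pi_\xi$ be the orthogonal projection of $\mathcal S^2$ onto $\mathcal S_\xi^2$.

Let $T(\xi)$ be the paratingent cone of $\Gamma$ at $\xi$. It consists of all limits of $(\xi_j-\tilde\xi_j)/r_j$, where $\xi_j,\tilde\xi_j\to\xi$ in $\Gamma$ and $r_j\downarrow0$. Since $\Gamma$ is a cone,

$$\Pi_{s\xi}=\Pi_\xi,\qquad T(s\xi)=T(\xi)\subset T(0)=\operatorname{cl}(\Gamma-\Gamma)\qquad(s>0). \tag{5}$$

We fix $\delta\in(0,1/2]$ for the whole section.

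**Definition 2.** *A linear map $R$ defined on $\mathcal S^2$ is* transversal *at $\xi\in\Gamma$ if*

$$\|e-v\|\ge\delta\|\Pi_\xi e\|\qquad\text{for all }e\in T(\xi),\ v\in\ker R.$$

*An* admissible system of order $n$ *consists of a space $\mathcal S$ of order $n$, a convex set $P$ with $0\in P\subset B(0,1)$ in some Euclidean space, and a map $\Phi(\xi,p)=R\xi+\Theta(\xi,p)$ such that:*

*(A1) $R:\mathcal S^2\to E$ is linear, $E$ is Euclidean, $\dim E=\dim\mathcal S$, and $RR^*=I$;*

*(A2) $\Theta$ is holomorphic for $\|\xi\|,\|p\|<4$, satisfies $\|\Theta\|\le\delta/8$ and $\|\nabla_\xi\Theta\|\le\delta/2$ there, and $\nabla_\xi\Theta(0,0)=0$;*

*(A3) $\nabla_\xi\Phi(\xi,p)$ is transversal at $\xi$ for all $\xi\in\Gamma\cap B(0,1)$ and $p\in P$.*

The projection $\Pi_\xi$ in this definition is what allows reduced systems to keep the same $\delta$. Losing a constant factor in $\delta$ at each step would produce an exponent of order $n^2$.

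**Proposition 1.** *There is an absolute constant $c_0$ with the following property. For every admissible system of order $n$ and every $p\in P$, the equation $\Phi(\xi,p)=0$ has exactly one solution $\xi_\Phi(p)$ in $\Gamma\cap B(0,1)$, and*

$$[\xi_\Phi]_P\le\delta^{-c_0n}.$$

The proof uses four lemmas.

**Lemma 3.** *Let $R:\mathcal S^2\to E$ be linear, with $\dim E=\dim\mathcal S$. Suppose that $\|Re\|\ge a\|e\|$ on $\Gamma-\Gamma$ for some $a>0$. Then $R|_\Gamma$ is a bijection onto $E$ with a $(1/a)$-Lipschitzian inverse, and $\|(RR^*)^{-1/2}\|\le1/a$.*

*Proof.* The map $R\circ\gamma$ is continuous and injective, so its range is open by invariance of domain. The inequality shows that the range is also closed, and it gives the Lipschitz bound. Thus each $w\in E$ has a preimage under $R$ of norm at most $\|w\|/a$. The least norm of a preimage is $\|(RR^*)^{-1/2}w\|$. □

For an admissible system, (A1) and (A3) at $(0,0)$ give

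$$\|Re\|=\operatorname{dist}(e,\ker R)\ge\delta\|e\|\qquad(e\in T(0)). \tag{6}$$

By Lemma 3 and (A2), $\xi\mapsto(R|_\Gamma)^{-1}(-\Theta(\xi,p))$ is a contraction of $\Gamma\cap B(0,1)$ into itself. Hence $\xi_\Phi$ is well defined. Let $d_n$ be the supremum of $\max\{1,[\xi_\Phi]_P\}$ over all admissible systems of order $n$, with any block pattern and any number of parameters. Clearly $d_0=1$.

The next lemma makes a system admissible by rescaling.

**Lemma 4.** *Let $\mathcal S$ have order $n$, let $\dim E=\dim\mathcal S$, let $P\ni0$ be convex, and let $b\ge1/\delta$. Let $\Psi(\xi,p)$ be an $E$-valued holomorphic map, bounded by $b$ on the ball $\|(\xi,p)\|<1/b$, with $\Psi(0,0)=0$. Assume that:*

*(i) $\|\nabla_\xi\Psi(0,0)e\|\ge\|e\|/b$ for $e\in\Gamma-\Gamma$;*

*(ii) $\nabla_\xi\Psi(\xi,p)$ is transversal at $\xi$ for all $(\xi,p)\in\Gamma\times P$ in this ball.*

*Put $t=b^{-15}$. Then there is a map $\zeta:P\cap B(0,t^2)\to\Gamma$ with*

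$$\Psi(\zeta(p),p)=0,\qquad\|(\zeta(p),p)\|\le1/(2b),\qquad[\zeta]\le d_n/t.$$

*Proof.* The case $n=0$ is trivial. Otherwise let $R_0=\nabla_\xi\Psi(0,0)$ and $J=(R_0R_0^*)^{-1/2}$. Lemma 3 gives $\|J\|\le b$. Define

$$\Phi(\xi,p)=t^{-1}J\Psi(t\xi,t^2p),\qquad R=JR_0,$$

with parameter set $(t^{-2}P)\cap B(0,1)$. Then (A1) holds, and (A3) follows from (ii) and (5).

Taylor expansion on complex lines gives $\|\nabla\Psi(0)\|\le b^2$ and

$$\|\Psi(z)-\nabla\Psi(0)z\|\le2b^3\|z\|^2\qquad\text{for }\|z\|\le1/(2b).$$

As $b\ge2$, the remainder $\Theta=\Phi-R\xi$ satisfies $\|\Theta\|\le105b^4t\le\delta/8$ for $\|\xi\|,\|p\|<5$. The Cauchy estimate now gives (A2). Take $\zeta(p)=t\,\xi_\Phi(p/t^2)$. □

We also need coordinates on $\Gamma$ whose bounds do not depend on the number or the size of the large eigenvalues.

**Lemma 5.** *Let $\bar\xi=\gamma(\bar Z)$, where every nonzero eigenvalue of $\bar Z$ has modulus at least one. Put $\mathcal S'=\mathcal S_{\bar\xi}$, let $\mathcal U$ be its orthogonal complement in $\mathcal S$, and let $\Gamma',T',\Pi'$ refer to $\mathcal S'$. There is an entire map $\Xi(u,\xi')$, with $u\in\mathcal U$ and $\xi'\in(\mathcal S')^2$, such that:*

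*(i) $\Xi(0,0)=\bar\xi$, and $\|\Xi-\bar\xi\|\le C$ on the complex unit ball.*

*(ii) $\nabla\Xi(0,0)(u,\xi')=\tau u+\xi'$, where $\tau$ is linear and $\|\tau u\|\ge\|u\|/2$.*

*(iii) If $u$ is real, $\|u\|<1$ and $\xi'\in\Gamma'$, then $\xi=\Xi(u,\xi')\in\Gamma$. For $A=\nabla\Xi(u,\xi')$ and all real $\dot u,e'$,*

$$\|A(0,e')\|=\|e'\|,\qquad\|\Pi_\xi A(\dot u,e')\|=\|\Pi'_{\xi'}e'\|.$$

*Moreover, $A(\dot u,e')\in T(\xi)$ whenever $e'\in T'(\xi')$.*

*Proof.* We may assume that $\bar Z=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$. For $u\in\mathcal U$, let $u^+$ retain the entries with $\lambda_i,\lambda_j>0$, and let $u^-$ retain those with $\lambda_i,\lambda_j<0$. With $\operatorname{sgn}0=0$, define a block-diagonal skew-symmetric matrix $\omega$ by

$$\omega_{ij}=\begin{cases}u_{ij}/(\lambda_j-\lambda_i)&\text{if }\operatorname{sgn}\lambda_i\ne\operatorname{sgn}\lambda_j,\\0&\text{otherwise.}\end{cases}$$

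Let $\Omega_uH=\omega H-H\omega$, and let $\Omega_u$ act on pairs componentwise. The denominators have modulus at least one, and the scalar map $\lambda\mapsto([\lambda]_+,[-\lambda]_+)$ is 1-Lipschitzian. Therefore, also for complex $u$,

$$\|\Omega_u\|\le C\|u\|,\qquad\|\Omega_u\bar\xi\|\le\|u\|,\qquad\Omega_u\bar Z=u-u^+-u^-. \tag{7}$$

Define

$$\Xi(u,\xi')=\exp(\Omega_u)\big(\bar\xi+(u^+,-u^-)+\xi'\big).$$

Part (i) follows from (7) and the bound $\|\exp(\Omega_u)\bar\xi-\bar\xi\|\le\exp(\|\Omega_u\|)\|\Omega_u\bar\xi\|$. In (ii) we have $\tau u=\Omega_u\bar\xi+(u^+,-u^-)$. The two components of this pair differ by $u$, which gives the lower bound.

For real $u$, the map $\exp(\Omega_u)$ is conjugation by an orthogonal matrix. If $\|u\|<1$, adding $(u^+,-u^-)$ to $\bar\xi$ preserves the semidefiniteness and the ranges of both components. Hence $\xi\in\Gamma$ and $\mathcal S_\xi=\exp(\Omega_u)\mathcal S'_{\xi'}$. Also $A(0,e')=\exp(\Omega_u)e'$.

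The vector $A(\dot u,0)$ is the velocity at $r=0$ of the curve $r\mapsto\Xi(u+r\dot u,\xi')$, which lies in $\Gamma$ for small $|r|$. For $H\succeq0$ in $\mathcal S_\xi$, the inner product of $H$ with either component of this curve is nonnegative and vanishes at $r=0$. So its derivative vanishes there. Such $H$ span $\mathcal S_\xi$, whence $\Pi_\xi A(\dot u,0)=0$. This proves both norm identities.

Finally, suppose that $e'=\lim(\xi'_j-\tilde\xi'_j)/r_j$, as in the definition of $T'(\xi')$. Then

$$A(\dot u,e')=\lim\frac{\Xi(u+r_j\dot u,\xi'_j)-\Xi(u,\tilde\xi'_j)}{r_j}\in T(\xi).\qquad\square$$

Lemma 5 lowers the order only at a nonzero solution. To arrange this we separate the size of the solution from its direction. Fix an admissible system of order $n\ge1$, put $\beta=\delta/8$, and define

$$\hat\Phi(\xi,y)=R\xi+\int_0^1\nabla_\xi\Theta(rs\xi,p)\,\xi\,dr+\beta w,\qquad y=(p,s,w),$$

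where $s$ is a scalar and $w\in E$. This map is holomorphic and bounded by $3$ for $\|\xi\|,\|p\|,|s|<2$ and $\|w\|<3$. For $s\ne0$,

$$\hat\Phi(\xi,y)=\frac{\Phi(s\xi,p)-\Phi(0,p)}s+\beta w,\qquad\nabla_\xi\hat\Phi(\xi,y)=\nabla_\xi\Phi(s\xi,p). \tag{8}$$

Put $\mathcal Y_j=P\times(0,1]\times B(0,j)$ for $j=1,2$. For $y\in\mathcal Y_2$, consider the map $\xi\mapsto(R|_\Gamma)^{-1}(R\xi-\hat\Phi(\xi,y))$ on $\Gamma\cap B(0,1)$. It is $\frac12$-Lipschitzian, and its value at $\xi$ has norm at most $\|\xi\|/2+1/4$. So $\hat\Phi(\cdot,y)$ has exactly one zero $\hat\xi(y)$ in $\Gamma\cap B(0,1)$. Since $\hat\Phi(0,y)=\beta w$ and $\|\nabla_\xi\hat\Phi\|\le2$, we obtain

$$\beta\|w\|/2\le\|\hat\xi(y)\|\le1/2. \tag{9}$$

**Lemma 6.** *There is an absolute constant $c_1>0$ such that $K=\delta^{-c_1}$ has the following property. Let $\bar y\in\mathcal Y_2$, $\hat\xi(\bar y)=\gamma(Z)$ and $0<\sigma\le1$. Suppose that $Z$ has exactly $k$ zero eigenvalues and that the others have modulus at least $\sigma$. Then*

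$$[\hat\xi]_{\mathcal Y_2\cap B(\bar y,\sigma/K)}\le Kd_k.$$

*Proof.* Apply Lemma 5 to $\bar Z=Z/\sigma$, and set

$$G(\xi,y)=\sigma^{-1}\hat\Phi(\sigma\xi,\bar y+\sigma y),\qquad P'=\sigma^{-1}(\mathcal Y_2-\bar y).$$

Then $G(\bar\xi,0)=0$. On the complex ball of radius $1/2$ about $(\bar\xi,0)$, we have $\|\sigma\xi\|\le1$ by (9), and $\|\nabla G\|\le6$ by the Cauchy estimate for $\hat\Phi$. At the points of $\Gamma\times P'$ in this ball, $\nabla_\xi G(\xi,y)$ is transversal at $\xi$, by (5), (8) and (A3). By (6) and (A2), $\bar R=\nabla_\xi G(\bar\xi,0)$ satisfies

$$\|\bar Re\|\ge\delta\|e\|/2\qquad(e\in T(0)). \tag{10}$$

*Elimination of $u$.* By Lemma 5(i), we have $\|(\Xi(u,\xi')-\bar\xi,y)\|<1/2$ on a complex ball about the origin whose radius is an absolute constant less than one. On this ball,

$$F(u,\xi',y)=G(\Xi(u,\xi'),y)$$

is holomorphic and bounded by $3$. Lemma 5(iii) gives $\tau u\in T(\bar\xi)$ for real $u$, so $\|\bar R\tau u\|\ge\delta\|u\|/4$. Hence $E'=(\bar R\tau\,\mathcal U)^\perp$ has the same dimension as $\mathcal S'$. Let $\pi$ be the orthogonal projection onto $E'$, and let $\Lambda=(\bar R\tau)^{-1}(I-\pi)$. Then $\|\Lambda\|\le4/\delta$.

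Consider the map $u\mapsto u-\Lambda F(u,\xi',y)$. Its derivative in $u$ vanishes at the origin. By the Cauchy estimates, near the origin this derivative has norm at most $C\|(u,\xi',y)\|/\delta$, and the value of the map at $u=0$ has norm at most $C\|(\xi',y)\|/\delta$. So there is a small absolute $\epsilon\in(0,1)$ such that the map is a $\frac12$-contraction of the complex ball $\|u\|\le\epsilon\delta$ into itself whenever

$$\|(\xi',y)\|<1/b,\qquad b:=(\epsilon\delta)^{-2}.$$

Its fixed point $u(\xi',y)$ is holomorphic, as the uniform limit of the iterates starting at zero, and $u(0,0)=0$. The map

$$\Psi(\xi',y)=F(u(\xi',y),\xi',y)$$

takes values in $E'$, vanishes at the origin, and is bounded by $3\le b$. We verify conditions (i) and (ii) of Lemma 4 for $\Psi$ on $\mathcal S'$, with parameter set $P'$.

*Condition (i).* Since $\Psi=\pi\Psi$ and $\pi\bar R\tau=0$, we have $\nabla_{\xi'}\Psi(0,0)e'=\pi\bar Re'$. This equals $\bar Re$, where $e=\tau\dot u+e'$ for some $\dot u\in\mathcal U$. If $e'\in\Gamma'-\Gamma'$, Lemma 5(iii) gives $e\in T(\bar\xi)$ and $\|e\|\ge\|e'\|$. Now (10) yields (i).

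*Condition (ii).* Let $(\xi',y)\in\Gamma'\times P'$ have norm less than $1/b$. Let $e'\in T'(\xi')$ and $v'\in\ker\nabla_{\xi'}\Psi(\xi',y)$. Take $\xi$ and $A$ as in Lemma 5(iii), with $u=u(\xi',y)$, and put

$$\dot u=\nabla_{\xi'}u(\xi',y)v',\qquad e=A(\dot u,e'),\qquad v=A(\dot u,v').$$

Then $e\in T(\xi)$, and the chain rule gives $v\in\ker\nabla_\xi G(\xi,y)$. Therefore

$$\|e'-v'\|=\|e-v\|\ge\delta\|\Pi_\xi e\|=\delta\|\Pi'_{\xi'}e'\|.$$

Thus transversality is inherited with the same $\delta$.

*The estimate.* Lemma 4 supplies a map $\zeta$ on $P'\cap B(0,b^{-30})$ with $[\zeta]\le b^{15}d_k$. Put $\xi(y)=\Xi(u(\zeta(y),y),\zeta(y))$. Then $\sigma\xi(y)$ is a zero of $\hat\Phi(\cdot,\bar y+\sigma y)$ in $\Gamma\cap B(0,1)$. By uniqueness it equals $\hat\xi(\bar y+\sigma y)$.

The map $(\xi',y)\mapsto\Xi(u(\xi',y),\xi')-\bar\xi$ is holomorphic and bounded by $1$ on the ball of radius $1/b$. By Lemma 1(i), its quantity $[\,\cdot\,]$ on the real ball of radius $1/(2b)$ is at most $Cb^2$. Lemma 1(ii) and (iii) now give

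$$[\hat\xi]_{\mathcal Y_2\cap B(\bar y,\sigma b^{-30})}\le Cb^{17}d_k.$$

Since $\delta\le1/2$, both $b^{30}$ and $Cb^{17}$ are bounded by a fixed power of $1/\delta$. □

*Proof of Proposition 1.* It remains to bound $d_n$. Assume that $d_0,\dots,d_{n-1}$ are finite, and keep the notation above. On $\mathcal Y_1\subset B(0,2)$ define

$$W(p,s,w)=\max\{0,2\|w\|-1\}\,\hat\xi(p,s,w).$$

We first estimate $W$ near a point $y=(p,s,w)\in\mathcal Y_1$. If $\|w\|\le1/4$, then $W$ vanishes within distance $r_y=1/4$ of $y$.

Otherwise write $\hat\xi(y)=\gamma(Z)$. By (9), $\beta/8\le\|Z\|\le1/2$. Let $\sigma_1\le\dots\le\sigma_n$ be the moduli of the eigenvalues of $Z$, and put

$$\rho_0=0,\qquad\rho_j=(\sigma_1^2+\dots+\sigma_j^2)^{1/2},\qquad\eta=\beta/(4K).$$

Let $k$ be the largest index in $\{0,\dots,n-1\}$ with $\rho_k\le\eta\sigma_{k+1}$; the index $0$ always qualifies. Put $\sigma=\sigma_{k+1}$. Then $\rho_{k+1}\le2\sigma$, and maximality gives $\rho_{j+1}\le2\rho_j/\eta$ for $k<j<n$. Consequently

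$$(\beta/8)(\eta/2)^{n-k}\le\sigma\le1/2. \tag{11}$$

Obtain $Z^0\in\mathcal S$ from $Z$ by setting the $k$ eigenvalues of smallest modulus to zero. Then $\|\gamma(Z^0)-\gamma(Z)\|=\rho_k\le\eta\sigma$. The point

$$\bar y=\big(p,\ s,\ w-\beta^{-1}\hat\Phi(\gamma(Z^0),y)\big)$$

satisfies $\|\bar y-y\|\le2\eta\sigma/\beta=\sigma/(2K)$. Hence $\bar y\in\mathcal Y_2$, and by construction $\hat\xi(\bar y)=\gamma(Z^0)$. With $r_y=\sigma/(2K)$, Lemma 6 bounds $[\hat\xi]$ on $\mathcal Y_1\cap B(y,r_y)$ by $Kd_k$. The scalar factor in $W$ is convex and 2-Lipschitzian, and both factors are bounded by one. Applying Lemma 1 to their product gives

$$[W]_{\mathcal Y_1\cap B(y,r_y)}\le CKd_k.$$

By (11), the radii $r_y$ are bounded away from zero, and the right-hand side is at most $Ar_y$, where

$$A=\max_{0\le j<n}\delta^{-c_2(n-j)}d_j$$

for an absolute constant $c_2>0$. Lemma 2 gives $[W]_{\mathcal Y_1}\le9A$, and Lemma 1(iv) gives $[W^\#]\le CA$.

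We now return to $\Phi$. Put $q=\Theta(0,p)/\beta$ and $s=\|q\|\le1$. If $s=0$, then $\xi_\Phi(p)=0$. If $s>0$, then (8) gives $\xi_\Phi(p)=s\,\hat\xi(p,s,q/s)$. In both cases

$$\xi_\Phi(p)=W^\#\big((sp,s^2,q),s\big).$$

The map $q$ is holomorphic and bounded by one for $\|p\|<4$, and the Euclidean norm controls itself. So Lemma 1 bounds the quantity $[\,\cdot\,]$ of the inner map $p\mapsto((sp,s^2,q),s)$ by an absolute constant. Thus $[\xi_\Phi]_P\le CA$, and

$$d_n\le C\max_{0\le j<n}\delta^{-c_2(n-j)}d_j,$$

where we may take $C\ge1$. Induction gives $d_n\le\delta^{-c_0n}$ with $c_0=c_2+\log_2C$. □

## 4. Delta-convexity of the solution map

We now apply Proposition 1 to the linear problem (1).

*Proof of Theorem 1.* Multiplying $L$ and $Q$ by the same positive number does not change the solutions. The assertions are invariant under this scaling, so we assume $|||L_0|||=1$ and $\ell=\kappa$. Since $\varphi(L_0,-L_0(X))=X$ for $X\succeq0$, we have $\kappa\ge1$.

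Write $R_L(X,Y)=L(X)-Y$. Each $\xi\in\Gamma$ solves the problem with data $(L_0,-R_{L_0}\xi)$. For $e=(U,V)\in\Gamma-\Gamma$ and $L\in\mathcal L$, it follows that

$$\|U\|\le\kappa\|R_{L_0}e\|\le\kappa\|R_Le\|+\|U\|/2.$$

Thus $\|U\|\le2\kappa\|R_Le\|$. As $|||L|||\le3/2$, also $\|V\|\le4\kappa\|R_Le\|$. Therefore

$$\|R_L\|\le2,\qquad\|e\|\le5\kappa\|R_Le\|\quad(e\in T(0)). \tag{12}$$

By Lemma 3, every $L\in\mathcal L$ is Lipschitz stable. By (12), $R_L$ is transversal at every point of $\Gamma$, with $\delta=1/(10\kappa)$. Put $t=\delta^{15}$.

(i) Apply Lemma 4 to $\Psi(\xi,Q)=R_{L_0}\xi+Q$, with $P=\mathcal S$ and $b=1/\delta$. We obtain a $(d_n/t)$-Lipschitzian control function $g$ for $\varphi(L_0,\cdot)$ on $B(0,t^2)$. By positive homogeneity, $Q\mapsto j(g(Q/j)-g(0))$ is a control function on $B(0,jt^2)$. As $j\to\infty$, these functions converge to the sublinear directional derivative $g'(0;\cdot)$, which therefore controls $\varphi(L_0,\cdot)$ on $\mathcal S$. So does the norm

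$$\nu(Q)=g'(0;Q)+g'(0;-Q)+\|Q\|\le(2d_n/t+1)\|Q\|.$$

Proposition 1 gives the asserted bound. Inequality (2) is (3) with $\lambda=1/2$.

(ii) Equip the space of transformations with the Hilbert–Schmidt norm, which is at most $n\,|||\cdot|||$. For $L_1\in\mathcal L$, apply Lemma 4 to

$$\Psi(\xi,(H,Q))=R_{L_1+H}\,\xi+Q,\qquad P=(\mathcal L-L_1)\times\mathcal S,\qquad b=1/\delta.$$

This gives $[\varphi]\le d_n/t$ on $(\mathcal L\times\mathcal S)\cap B((L_1,0),t^2)$. The set $D=\mathcal L\times B(0,t^2/2)$ lies within distance $n$ of $(L_0,0)$. Lemma 2, with all radii equal to $t^2/2$, gives a control function $g$ on $D$ with Lipschitz constant $10nd_n/t^3$.

Let $a=2\theta/t^2$. Since $\varphi(L,Q)=a\varphi(L,Q/a)$, the function $h(L,Q)=a\,g(L,Q/a)$ controls $\varphi$ on $\mathcal L\times B(0,\theta)$. It satisfies

$$|h(L,Q)-h(\hat L,\hat Q)|\le20n^2d_nt^{-5}\big(\theta\,|||L-\hat L|||+\|Q-\hat Q\|\big).$$

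By Proposition 1, the coefficient is at most $(2\kappa)^{cn}$ for an absolute $c$. Since $\ell\ge1$, this proves (4). □

Together with the results of Chen and Qi recalled in Section 1, this yields the following strengthening of [5, Propositions 4 and 6].

**Corollary 1.** *If $L_0$ has the Cartesian P-property, then both parts of Theorem 1 hold with $\ell=1/\alpha(L_0)$ and $\kappa=|||L_0|||/\alpha(L_0)$.*

The proof of part (i) never uses the size of $\dim\mathcal S$. The next result shows that the relevant parameter is the rank of the cone. We refer to [9] for Euclidean Jordan algebras.

**Proposition 2.** *Replace $\mathcal S$ by a Euclidean Jordan algebra $V$ of rank $n$, with inner product $\operatorname{tr}(x\circ y)$, and replace the semidefinite cone by the cone of squares. Then Theorem 1(i) remains valid, with an absolute constant $c$. In particular, for a Lipschitz stable problem over a product of $m$ Lorentz cones of arbitrary dimensions, one may take $M=(2\kappa)^{2cm}$.*

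*Proof.* Read "rank" for "order" in Section 3. For $\xi=\gamma(z)$, let $\mathcal S_\xi$ be the Peirce subalgebra $V(f_0,1)$, where $f_0$ is the spectral idempotent of $z$ for the eigenvalue zero. Its rank is the number of zero eigenvalues, and its trace inner product is inherited from $V$. Apart from the spectral theorem and Moreau's decomposition, matrices were used only in the proof of Lemma 5. For that proof it suffices to construct $u^\pm$ and $\Omega_u$, linear in $u$ and satisfying (7), such that $\exp(\Omega_u)$ is an orthogonal algebra automorphism for real $u$.

Write $\bar z=\sum\lambda_ic_i$ in a Jordan frame, and let $u_{ij}\in V_{ij}$ be the Peirce components of $u$. For $a\in\{-1,0,1\}$, let $f_a$ be the sum of the $c_i$ with $\operatorname{sgn}\lambda_i=a$. Let $u^\pm$ be the component of $u$ in $V(f_{\pm1},1)$. Writing $\mathsf m(x)$ for multiplication by $x$, define

$$\omega_{ab}=\sum_{\operatorname{sgn}\lambda_i=a,\ \operatorname{sgn}\lambda_j=b}\frac{u_{ij}}{\lambda_j-\lambda_i}\quad(a<b),\qquad\Omega_u=4\sum_{a<b}\big[\mathsf m(\omega_{ab}),\mathsf m(f_b)\big].$$

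A commutator of two multiplication operators is a skew-adjoint derivation [9, Chapters II and III]. So $\exp(\Omega_u)$ is an orthogonal automorphism for real $u$. The bounds $\|\mathsf m(x)\|\le\|x\|$ and $\|\mathsf m(f_b)\|\le1$ give the first relation in (7) for real $u$, and then by linearity for complex $u$.

For $v\in V_{ij}$ with $\operatorname{sgn}\lambda_i=a<b=\operatorname{sgn}\lambda_j$, the Peirce multiplication rules give

$$4\big[\mathsf m(v),\mathsf m(f_b)\big]\sum_l\mu_lc_l=\big(2\mu_j-(\mu_i+\mu_j)\big)v=(\mu_j-\mu_i)v.$$

This yields the other two relations in (7). □

## 5. Applications to parametric SDLCPs

In this section we study the solution along paths of data. We begin with the semidefinite counterpart of the variation bound for P-matrices. For a map $X$ on $\mathbb R$ with right derivative $X'_+$, let $\operatorname{Var}X'_+$ be the supremum of $\sum_i\|X'_+(t_{i+1})-X'_+(t_i)\|$ over finite increasing sequences.

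**Corollary 2.** *Under the assumptions of Theorem 1, let $X(t)=\varphi(L_0,Q_0+tQ_1)$. Then $X'_+$ exists everywhere, and*

$$\operatorname{Var}X'_+\le2M\ell\|Q_1\|. \tag{13}$$

*For each integer $N\ge1$, some piecewise linear interpolant of $X$ on $[0,1]$ with at most $2N$ pieces has error at most $M\ell\|Q_1\|/(2N^2)$.*

*Proof.* The function $f(t)=\nu(Q_0+tQ_1)$ controls $X$. Convexity of the functions $f+\langle a,X\rangle$ shows that $X'_+$ exists and that

$$\|X'_+(t)-X'_+(s)\|\le f'_+(t)-f'_+(s)\qquad(s<t).$$

Since $|f'_+|\le\nu(Q_1)$, we obtain (13).

Next, cut $[0,1]$ into at most $2N$ intervals of length at most $1/N$, in the interior of each of which $f'_+$ increases by at most $2\nu(Q_1)/N$. On each interval, $f$ differs from its chord by at most $\nu(Q_1)/(2N^2)$. Now apply (3). □

The exponential factor is necessary even for transformations arbitrarily close to the identity. Our construction iterates a sawtooth function, a device used for neural networks by Telgarsky [19]. We insert a Hadamard matrix so that the number of teeth grows faster than their slope decays.

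**Theorem 2.** *For every $\kappa>1$ there are $c_\kappa>0$ and $n_\kappa$ with the following property. On every space $\mathcal S$ of order $n\ge n_\kappa$, there are a strongly monotone $L$ with $\ell(L)|||L|||\le\kappa$ and matrices $Q_0$ and $Q_1\ne0$ such that $X(t)=\varphi(L,Q_0+tQ_1)$ satisfies*

$$\operatorname{Var}X'_+\ge2^{c_\kappa n}\,\ell(L)\|Q_1\|.$$

*Hence, for each fixed $\kappa>1$, the smallest factor $M$ for which Theorem 1(i) always holds is $2^{\Theta(n)}$. The same is true of (13).*

*Proof.* Define $\vartheta\in(0,1)$ by $(1+\vartheta)/(1-\vartheta)=\sqrt\kappa$. Given an $n\times n$ matrix $N$ of operator norm at most one, put

$$\mathcal T(H)=\operatorname{Diag}(N\operatorname{diag}H),\qquad L=(I+\vartheta\mathcal T)^{-1}(I-\vartheta\mathcal T).$$

Then $|||L|||\le\sqrt\kappa$. Writing $X=(I+\vartheta\mathcal T)H$, we find

$$\langle X,L(X)\rangle=\|H\|^2-\vartheta^2\|\mathcal T(H)\|^2\ge\|X\|^2/\sqrt\kappa.$$

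Thus $L$ is strongly monotone, so it is Lipschitz stable with $\ell(L)\le\sqrt\kappa$.

Suppose that $z,b\in\mathbb R^n$ satisfy

$$z=\vartheta N|z|+b, \tag{14}$$

with the absolute value taken entrywise. Then $(X,Y)=\gamma(\operatorname{Diag}z)$ satisfies $X-Y=\vartheta\mathcal T(X+Y)+\operatorname{Diag}b$. Therefore

$$[\operatorname{Diag}z]_+=\varphi(L,Q),\qquad Q=-(I+\vartheta\mathcal T)^{-1}\operatorname{Diag}b. \tag{15}$$

We now choose $N$ and $b$. Fix a power of two $w$ so large that $\vartheta^2\rho w\ge2$, where $\rho=(2w+1)^{-1/2}$. Put $a=\vartheta^2\rho/(4w)$ and $v=(0,1,\dots,2w)^T$, and let $\mathbf 1$ be the vector of ones. We use three matrices of operator norm at most one:

- an orthogonal $w\times w$ matrix $O$ with entries $\pm w^{-1/2}$;
- the $w\times(2w+1)$ matrix $\Delta$ given by $(\Delta z)_i=(z_{2i-2}-2z_{2i-1}+z_{2i})/4$ for $1\le i\le w$, where $z$ is indexed from zero;
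- the $(2w+1)\times w$ matrix $U$ with all entries equal to $\rho w^{-1/2}$.

Let $r=\lfloor n/(3w+1)\rfloor-1$. Split $z$ into consecutive groups $z^0,\tilde z^0,\dots,z^r,\tilde z^r$, set any remaining coordinates to zero, and impose

$$z^0=\rho(t\mathbf 1-v),\qquad\tilde z^k=\vartheta O\Delta|z^k|\quad(k\le r),\qquad z^{k+1}=\vartheta U|\tilde z^k|-\rho a^{k+1}v\quad(k<r).$$

This system has the form (14). Here $N$ is a block shift of norm at most one, and $b$ is affine in $t$ with $\|b'\|=1$. In (15) we get $Q=Q_0+tQ_1$, with $0<\|Q_1\|\le1/(1-\vartheta)$.

For $x\in[0,2w]$, the $i$th entry of $\Delta|x\mathbf 1-v|$ is $\frac12\max\{0,1-|x-2i+1|\}$. At most one entry is nonzero, and the entries sum to $\frac12\operatorname{dist}(x,2\mathbb Z)$. After multiplication by $O$, every entry has modulus $\frac12w^{-1/2}\operatorname{dist}(x,2\mathbb Z)$. Induction therefore gives, for $t\in[0,2w]$,

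$$z^k=\rho a^k(x_k\mathbf 1-v),\qquad\text{where }x_0=t,\quad x_{k+1}=2w\operatorname{dist}(x_k,2\mathbb Z).$$

The function $x_r(t)$ has $(2w)^r$ linear pieces of slope $\pm(2w)^r$, and each piece maps onto $[0,2w]$. By (15), one diagonal entry of $X(t)$ is $\rho a^r\max\{0,x_r(t)-1\}$. Its derivative jumps by $\rho(2wa)^r$ in the interior of each piece. Hence

$$\operatorname{Var}X'_+\ge\rho(4w^2a)^r=\rho(\vartheta^2\rho w)^r\ge\rho\,2^r.$$

Since $w$ and $\vartheta$ depend only on $\kappa$, the lower bound follows for large $n$. Theorem 1 and Corollary 2 give the last assertions. □

Strongly monotone transformations have the Cartesian P-property, so these examples belong to the class studied in [5].

We finish with a qualitative description of the paths. Smoothness of semidefinite solution trajectories is usually derived from strict complementarity; see [2]. The next result does not need that assumption. Its proof is a one-sided version of the argument that Fukui, Kurdyka and Paunescu [11] used for bi-Lipschitz arc-analytic maps.

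**Proposition 3.** *Let $L(t)$ and $Q(t)$ be real analytic near $[0,1]$, and let $L(t)$ be Lipschitz stable for every $t\in[0,1]$. Then $[0,1]$ is a union of finitely many closed intervals, on each of which $\varphi(L(t),Q(t))$ agrees with a function analytic on a neighborhood of that interval.*

*Proof.* By compactness and reflection, it suffices to find an analytic extension from the right at one point, which we take to be $0$. Put $\mathcal N(t,Z)=R_{L(t)}\gamma(Z)+Q(t)$, and let $Z(t)$ be the zero of $\mathcal N(t,\cdot)$. By (12), there is $a>0$ such that, for all small $t\ge0$ and all $Z$,

$$a\|Z-Z(t)\|\le\|\mathcal N(t,Z)\|\le a^{-1}\|Z-Z(t)\|. \tag{16}$$

In particular $Z(t)$ is continuous. By (1), its graph over a small closed interval is subanalytic. A continuous subanalytic function of one variable has a convergent one-sided Puiseux expansion (see [3]).

Suppose that the expansion of $Z(t)$ contains a nonintegral exponent, and let $r$ be the least one. Let $Z^0(t)$ be the polynomial formed by the earlier terms. By (16), $\|\mathcal N(t,Z^0(t))\|$ has exact order $t^r$ as $t\downarrow0$.

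By Rellich's theorem [14, Chapter II, §6], the analytic symmetric family $Z^0(t)$ has analytic eigenvalues and eigenprojections. Each eigenvalue has constant sign for small $t>0$. So $\mathcal N(t,Z^0(t))$ agrees with an analytic function for small $t\ge0$. It then vanishes identically or has integral order, a contradiction.

Thus $Z(t)$ has an analytic extension from the right. Applying Rellich's theorem once more gives the same for $[Z(t)]_+=\varphi(L(t),Q(t))$. □

On any compact segment of a line, (13) therefore bounds $\int\|X''(t)\|\,dt$ plus the sum of the norms of the finitely many jumps of $X'$.

## 6. Conclusion

For a linear transformation on a space of order $n$, we have

$$\text{Cartesian P-property}\ \Longrightarrow\ \text{Lipschitz stability}\ \Longleftrightarrow\ \text{GUS-property and (2) for some norm }\nu,$$

where the first implication is due to Chen and Qi. The norm can be chosen below $(2\kappa)^{cn}\ell(L)\|\cdot\|$. For every fixed $\kappa>1$ the worst-case factor is $2^{\Theta(n)}$, whatever the block pattern. In this sense, a well-conditioned SDLCP with $n(n+1)/2$ unknowns bends no more than the worst well-conditioned LCPs with $O(n)$ unknowns.

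We have not optimized $c$, and our lower bound does not determine the dependence on $\kappa$. In particular, we do not know whether $(2\kappa)^{cn}$ can be replaced by $C^n\kappa^{C}$.

## References

1. Balaji, R., Parthasarathy, T., Sampangi Raman, D., Vetrivel, V.: On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems. Math. Oper. Res. **30**, 462–471 (2005)
2. Bellon, A., Henrion, D., Kungurtsev, V., Mareček, J.: Parametric semidefinite programming: geometry of the trajectory of solutions. arXiv:2104.05445
3. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. Inst. Hautes Études Sci. **67**, 5–42 (1988)
4. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York, 2000
5. Chen, X., Qi, H.: Cartesian P-property and its applications to the semidefinite linear complementarity problem. Math. Program. **106**, 177–201 (2006)
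6. Chua, C.B., Lin, H., Yi, P.: Uniform nonsingularity and complementarity problems over symmetric cones. Research report, Nanyang Technological University, Singapore, 2009
7. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston, 1992
8. Duda, J.: On inverses of δ-convex mappings. Comment. Math. Univ. Carolin. **42**, 281–297 (2001)
9. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, Oxford, 1994
10. Fawzi, H., Safey El Din, M.: A lower bound on the positive semidefinite rank of convex bodies. SIAM J. Appl. Algebra Geom. **2**, 126–139 (2018)
11. Fukui, T., Kurdyka, K., Paunescu, L.: An inverse mapping theorem for arc-analytic homeomorphisms. Banach Center Publ. **65**, 49–56 (2004)
12. Gowda, M.S., Song, Y.: On semidefinite linear complementarity problems. Math. Program. **88**, 575–587 (2000)
13. Hartman, P.: On functions representable as a difference of convex functions. Pacific J. Math. **9**, 707–713 (1959)
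14. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin, 1976
15. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194
16. Miao, X.-H., Chen, J.-S.: Lipschitz continuity of the solution mapping of symmetric cone complementarity problems. Abstr. Appl. Anal. **2012**, Article 130682 (2012)
17. Pang, J.-S., Sun, D., Sun, J.: Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. Math. Oper. Res. **28**, 39–63 (2003)
18. Richberg, R.: Stetige streng pseudokonvexe Funktionen. Math. Ann. **175**, 257–286 (1968)
19. Telgarsky, M.: Representation benefits of deep feedforward networks. arXiv:1509.08101
20. Veselý, L., Zajíček, L.: Delta-convex mappings between Banach spaces and applications. Dissertationes Math. **289** (1989)
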